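# Truncated inclusion–exclusion and the complexity of reasoning about belief

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fagin and Halpern axiomatized reasoning about belief functions, or equivalently inner measures, and showed that satisfiability is NP-complete. Their system contains the inclusion–exclusion inequality for every number of disjuncts. We ask what happens if it is kept only for at most $k$ disjuncts. The result is the logic of $k$-monotone capacities. These lie between belief functions and lower envelopes, both of which have NP-complete logics. We show that, for every fixed $k\ge2$, satisfiability is complete for deterministic doubly exponential time. If products of weights are allowed, with or without quantifiers over the reals, it is complete for nondeterministic doubly exponential time. We also give formulas of length polynomial in $n$ that are provable at level $k$, but only with $\Omega(2^{2^n})$ instances of inclusion–exclusion, and that need only a bounded number of instances at level $k+1$.

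## 1. Introduction

Fagin and Halpern (1991) proved that belief functions and inner measures coincide when both are regarded as functions on formulas. From this they obtained a complete axiom system AX for linear inequalities between degrees of belief, and showed that satisfiability is NP-complete. One axiom of AX is unlike the others. The inclusion–exclusion inequality W6 has a version for each number $k$ of disjuncts, and that version has $2^k$ terms. It is tempting to stop at some small $k$. What does the resulting logic cost?

The models of the truncated system are the *$k$-monotone capacities* of Choquet (1953). Those with $k=2$ are standard in robust statistics (Huber and Strassen 1973) and decision theory (Schmeidler 1989). There are two reasons to expect their logic to be NP-complete. First, every belief function is $k$-monotone, every $k$-monotone capacity on a finite set is a lower envelope of probability measures (Shapley 1971), and the logic of lower envelopes is also NP-complete (Halpern and Pucella 2002). Second, on any $k$ formulas a $k$-monotone capacity agrees with an inner measure.

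We show that this expectation is wrong at every level. Fagin and Halpern consider three languages. The table gives their bounds for satisfiability, together with ours.

| Language | Belief functions | $k$-monotone capacities, fixed $k\ge2$ |
|---|---|---|
| Linear | NP-complete | 2EXPTIME-complete |
| With products | in PSPACE | 2NEXPTIME-complete |
| With products and quantifiers | in EXPSPACE | 2NEXPTIME-complete |

Here 2EXPTIME and 2NEXPTIME are deterministic and nondeterministic time $2^{2^{\mathrm{poly}(n)}}$, and reductions run in polynomial time. The gap in the first row is unconditional. The hardness in the second row needs only one quadratic inequality. We also show that allowing one more disjunct in W6 can reduce the number of its instances in a proof from doubly exponential to constant.

The difficulty in proving such bounds is that a short formula mentions only a few events and imposes only a few constraints. For belief functions, this is why small models exist. We show that for $k$-monotone capacities a few equations can force a linear inequality to hold at *every* subset of an exponentially large set. These subsets can then serve as indices for doubly exponentially many variables.

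Section 2 introduces the truncated logics. Section 3 shows how to constrain all sets at once, and Sect. 4 uses this to simulate large linear systems. Section 5 derives the complexity results, and Sect. 6 the result on proofs. We discuss related work in Sect. 7 and conclude in Sect. 8.

## 2. Capacities and weight formulas

A *term* has the form $a_1w(\varphi_1)+\dots+a_mw(\varphi_m)$, where the $a_i$ are integers and the $\varphi_i$ are propositional formulas over an infinite supply of primitive propositions. A *weight formula* is a Boolean combination of inequalities $t\ge b$, with $t$ a term and $b$ an integer. *Polynomial* weight formulas also allow products of weights. *Quantified* weight formulas further allow real variables and quantification over them.

The system AX has axioms for propositional reasoning and for linear inequalities, which together are complete for Boolean combinations of linear inequalities (Fagin et al. 1990). Its remaining axioms are:

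- **W1.** $w(\varphi)\ge0$
- **W2.** $w(\mathit{true})=1$
- **W4.** $w(\varphi)=w(\psi)$, if $\varphi$ and $\psi$ are equivalent
- **W5.** $w(\mathit{false})=0$
- **W6.** $w(\varphi_1\vee\dots\vee\varphi_j)\ge\sum_{\emptyset\ne I\subseteq\{1,\dots,j\}}(-1)^{|I|+1}w(\bigwedge_{i\in I}\varphi_i)$

For $k\ge2$, let $\mathrm{AX}_k$ be AX with W6 restricted to $j\le k$.

A *$k$-monotone capacity* on $S$ is a function $v:2^S\to[0,1]$ with $v(\emptyset)=0$ and $v(S)=1$ that satisfies the set version of W6 for $j\le k$. Such a function is increasing. A *$k$-structure* is a set $S$ with a $k$-monotone capacity and a truth assignment for each state. In it, $w(\varphi)$ denotes the capacity of the set where $\varphi$ is true.

Given finitely many primitive propositions, let $At$ be the set of *atoms*, that is, of truth assignments to them. Preimages preserve unions and intersections, so every $k$-structure induces a $k$-monotone capacity on $At$ with the same weights. We may therefore take $S=At$.

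For disjoint sets $A,B_1,\dots,B_j$, put
$$\Delta_{B_1,\dots,B_j}v(A)=\sum_{I\subseteq\{1,\dots,j\}}(-1)^{j-|I|}\,v\Big(A\cup\bigcup_{i\in I}B_i\Big).$$
For $j\ge2$, the inequality $\Delta_{B_1,\dots,B_j}v(A)\ge0$ is an instance of W6 with $j$ disjuncts, namely the sets $(A\cup B_1\cup\dots\cup B_j)\setminus B_i$. When the $B_i$ are the singletons of a set $B$, we write $\Delta_Bv(A)$ and call this a difference of order $|B|$.

On a finite set, let $m$ be the Möbius transform of $v$, so that $v(A)=\sum_{C\subseteq A}m(C)$. Then
$$\Delta_Bv(A)=\sum_{B\subseteq C\subseteq A\cup B}m(C).\tag{1}$$
A function with $v(\emptyset)=0$ and $v(S)=1$ is a $k$-monotone capacity iff all its differences of orders $1,\dots,k$ are nonnegative (Chateauneuf and Jaffray 1989).

**Example 2.1.** One of $k+1$ suspects is guilty. Give mass $1/k$ to each set that omits exactly one suspect, and mass $-1/k$ to $S$. If $|B|\le k$, a sum in (1) that includes the negative mass also includes a positive one. Thus $v$ is $k$-monotone. It is not $(k+1)$-monotone, since $\Delta_Sv(\emptyset)<0$. ∎

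The next two facts are routine.

**Theorem 2.2.** *$\mathrm{AX}_k$ is sound and complete for weight formulas with respect to $k$-structures.*

*Proof.* Soundness is immediate. For completeness, use W4 to replace each propositional formula by a canonical disjunction of atoms. On these disjunctions, finitely many instances of W1, W2, W5 and W6 say exactly that $w$ is a $k$-monotone capacity on $At$. A valid formula is a consequence of these linear inequalities, so it is provable. ∎

**Proposition 2.3.** *If $v$ is $k$-monotone and $A_1,\dots,A_k\subseteq S$, then some belief function agrees with $v$ on $A_1,\dots,A_k$.*

*Proof.* Put $A_J=\bigcap_{j\in J}A_j$, with $A_\emptyset=S$, and $\mu(J)=\sum_{I\supseteq J}(-1)^{|I\setminus J|}v(A_I)$. By W6,
$$\mu(J)\ge v(A_J)-v\Big(\bigcup_{i\notin J}(A_J\cap A_i)\Big)\ge0.$$
Möbius inversion gives $\sum_{J\supseteq I}\mu(J)=v(A_I)$. We have $\mu(J)=0$ if $A_J=\emptyset$. The same holds if $A_J\subseteq A_i$ for some $i\notin J$, since the summands then cancel in pairs. So placing mass $\mu(J)$ on $A_J$, for each $J$, gives the required belief function. ∎

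## 3. Constraining all sets at once

A *frame* is a nonempty set $F$ of atoms given by a propositional formula. A subset given by a formula is *named*. A *named equation* is a homogeneous linear equation, with integer coefficients, between values of set functions at named sets.

To add a point to a frame, we introduce a new primitive proposition that is false at all old points. The new point is the atom in which only this proposition is true.

A function $g:2^F\to\mathbb R$ is *submodular* if its differences of order 2 are at most $0$. It is *supermodular* if $-g$ is submodular, and *modular* if it is both. It *splits* at $D$ if
$$g(K)+g(\emptyset)=g(K\cap D)+g(K\setminus D)\quad\text{for all }K\subseteq F.$$
Equivalently, its Möbius transform vanishes on every set that meets both $D$ and $F\setminus D$. Hence $g$ splits at each of $D_1,\dots,D_r$ iff it is *additive* over the partition $\mathcal P$ that these sets generate:
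$$g(K)-g(\emptyset)=\sum_{P\in\mathcal P}\big(g(K\cap P)-g(\emptyset)\big).$$
A partition given by a list of named sets is also called *named*. It may have exponentially many blocks.

**Lemma 3.1.**
1. *A submodular or supermodular $g$ splits at $D$ iff $g(F)+g(\emptyset)=g(D)+g(F\setminus D)$.*
2. *Let $h$ be submodular on $2^E$, and let $F\subseteq E$. For $T\subseteq E\setminus F$ and $K\subseteq F$, write $h_T(K)=h(K\cup T)$. If $T\subseteq T'$, then $h_T-h_{T'}$ is increasing. In particular, it is constant if its values at $\emptyset$ and $F$ agree.*

*Proof.* Part 2 is the diminishing-returns form of submodularity. For part 1, let $g$ be submodular, $X\subseteq D$ and $Y\subseteq F\setminus D$. By part 2, $g(X)+g(Y)-g(X\cup Y)-g(\emptyset)$ increases with $X$ and with $Y$. It is $0$ at $(\emptyset,\emptyset)$, so it vanishes identically iff it vanishes at $(D,F\setminus D)$. ∎

For example, a submodular or supermodular function is modular iff it satisfies one equation for each primitive proposition, with $D$ the set of points where that proposition is true. We call these the *modularity equations*.

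A *function system* on $F$ consists of unknown functions $g_1,\dots,g_r:2^F\to\mathbb R$ and constraints of three kinds:

- **F1.** Named equations.
- **F2.** For each $i$, additivity of $g_i$ over one named partition.
- **F3.** Inequalities $\sum_{i\in I}g_i\le\sum_{j\in J}g_j$, where $I$ and $J$ are disjoint and not both empty.

Here and below, an inequality between functions must hold at every subset of $F$.

**Theorem 3.2.** *Fix $k\ge2$. From a function system we can compute in polynomial time a conjunction $\Psi$ of homogeneous linear equations between weights, and a description of a linear map $\rho$, such that:*
1. *if a $k$-monotone capacity $v$ satisfies $\Psi$, then $\rho(v)$ solves the system;*
2. *every solution is a positive multiple of $\rho(v)$ for some such $v$.*

*Each value of $\rho(v)$ at a named set is expressed by a term.*

We prove this by simplifying the system in stages. One system *simulates* another if a linear map sends the solutions of the first onto those of the second, and expresses values at named sets by values at named sets. Named equations are simply copied through this map, so we shall not mention the old ones again.

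Each construction below takes polynomial time. The constants $M,M',M''$ are chosen sufficiently large, in that order, once a solution is given. They never occur in a formula.

**Lemma 3.3.** *A function system can be simulated by a system whose unknowns are required to be submodular, and whose other constraints are named equations and inequalities $p+q\le r+s$, with $r$ and $s$ distinct unknowns.*

*Proof.* Replace each unknown $g$ by a difference $p-q$ of submodular unknowns, both additive over the partition $\mathcal P$ of $g$. By Lemma 3.1, their additivity is expressed by named equations. Every $g$ additive over $\mathcal P$ has such a representation. Take $q(K)=-M\sum_{P\in\mathcal P}|K\cap P|^2$ and $p=g+q$. The second differences of $p$ and $q$ are negative within a block and zero across blocks.

An inequality F3 now has the form $r_1+\dots+r_m\le s_1+\dots+s_m$, with all summands submodular. Introduce submodular unknowns $z_0,\dots,z_{m-1}$, let $z_m$ denote $z_0$, and replace the inequality by
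$$r_i+z_i\le s_i+z_{i-1}\qquad(1\le i\le m).$$
The sum of these is the original inequality. Conversely, if that inequality holds, take $z_0(K)=-M|K|^2$ and $z_i=z_{i-1}+s_i-r_i$ for $1\le i<m$. ∎

Add two points $a,b$ to $F$. A *square* is a tuple $\sigma=(\sigma_\emptyset,\sigma_a,\sigma_b,\sigma_{ab})$ of four distinct submodular unknowns, its *corners*, indexed by the subsets of $\{a,b\}$. It imposes the constraint that $K\cup V\mapsto\sigma_V(K)$ be submodular on the subsets of $F\cup\{a,b\}$. Equivalently:

- $\sigma_V-\sigma_{V'}$ is increasing whenever $V\subseteq V'$, and
- $\sigma_\emptyset+\sigma_{ab}\le\sigma_a+\sigma_b$.

The second condition is the kind of inequality we want. The next lemma shows how to use it without being restricted by the first.

**Lemma 3.4.** *A system as in Lemma 3.3 can be simulated by one with submodular unknowns, named equations and squares.*

*Proof.* For each inequality $p+q\le r+s$, introduce submodular unknowns $p',q',\ell_2,\ell_1,\ell_{-1},\ell_{-2}$. Replace the inequality by the four squares
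$$(\ell_2,\ell_1,p',p),\quad(p',r,s,q'),\quad(q,q',\ell_{-1},\ell_{-2}),\quad(\ell_2,\ell_1,\ell_{-1},\ell_{-2}).$$
Add the modularity equations for each $\ell_i$. Writing $\lambda=\ell_1+\ell_{-1}-\ell_2-\ell_{-2}$, also add $\lambda(\emptyset)=\lambda(F)=0$.

The first three squares sum to $p+q\le r+s+\lambda$. The fourth gives $\lambda\ge0$. Modularity gives $\lambda(K)+\lambda(F\setminus K)=0$. Hence $\lambda=0$, and the inequality holds.

Conversely, suppose it holds. Put $\ell_i(K)=iM|K|$, $p'=p+\ell_1$ and $q'=q-\ell_1$. Each corner is an integer multiple of $M|K|$ plus a function that does not depend on $M$. In the four squares these integers are
$$(2,1,1,0),\quad(1,0,0,-1),\quad(0,-1,-1,-2),\quad(2,1,-1,-2).$$
They decrease strictly as $V$ grows, so the required differences are increasing. The inequality of the second square is the given one, and the other three hold with equality. ∎

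**Lemma 3.5.** *A system as in Lemma 3.4 can be simulated by named equations on a single submodular unknown.*

*Proof.* Let $\Gamma$ contain one new point for each unknown and each square, denoted by the same letter. The single unknown $h$ is a submodular function on the subsets of $E=F\cup\{a,b\}\cup\Gamma$. We represent the unknown $p$ by $h_{\{p\}}$, in the notation of Lemma 3.1.

Whenever $p$ is the corner $\sigma_U$ of a square $\sigma$, impose three named equations:

- (i) $h_{\{p\}}-h_{\{p,\sigma\}\cup U}$ has equal values at $\emptyset$ and $F$;
- (ii) $h_{\{\sigma\}\cup U}-h_{\{p,\sigma\}\cup U}$ has equal values at $\emptyset$ and $F$;
- (iii) $h_{\{p\}}(\emptyset)=h_{\{\sigma\}\cup U}(\emptyset)$.

By Lemma 3.1, both differences are constant, so $h_{\{p\}}=h_{\{\sigma\}\cup U}$. Since $K\cup V\mapsto h(K\cup V\cup\{\sigma\})$ is submodular, the square $\sigma$ is satisfied.

Conversely, take a solution of the given system. For $T\subseteq\Gamma$, define $G_T$ at $X=K\cup V$, where $K\subseteq F$ and $V\subseteq\{a,b\}$, by
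$$
\begin{aligned}
G_{\{p\}}(X)&=p(K),\\
G_{\{\sigma\}}(X)&=\sigma_V(K),\\
G_{\{p,\sigma\}}(X)&=p(K)-M|K|\,|V\setminus U|-M|V|\quad\text{if }p=\sigma_U,\\
G_\emptyset(X)&=M'|X|,\\
G_T(X)&=-M'|X|\quad\text{for all other }T.
\end{aligned}
$$
The third line is unambiguous because the corners of a square are distinct. Each $G_T$ is submodular.

We claim that $G_T-G_{T'}$ is increasing whenever $T'$ is $T$ with one point added. If $T=\emptyset$, or if $T'$ falls under the last line, this follows from the choice of $M'$. Otherwise $T'=\{p,\sigma\}$ with $p=\sigma_U$. The case $T=\{p\}$ is immediate. For $T=\{\sigma\}$, the difference is
$$\sigma_V(K)-\sigma_U(K)+M|K|\,|V\setminus U|+M|V|.$$
It grows when $a$ or $b$ is added, because of the last summand. When a point of $F$ is added, there are two cases. If $V\not\subseteq U$, it grows because of the product. If $V\subseteq U$, it does not decrease, because $\sigma_V-\sigma_U$ is increasing. This proves the claim.

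Now put $h(X\cup T)=G_T(X)-M''(|T|-1)^2$. Consider a second difference of $h$. If neither of its two points lies in $\Gamma$, it is nonpositive because $G_T$ is submodular. If exactly one does, it is nonpositive by the claim. If both do, it is negative by the choice of $M''$. So $h$ is submodular.

Finally, $h_{\{p\}}=p$ for every unknown $p$. If $p=\sigma_U$, then $h_{\{\sigma\}\cup U}=p$ and $h_{\{p,\sigma\}\cup U}=p-M|U|-M''$. Thus (i)–(iii) hold. ∎

It remains to pass from submodular functions to capacities.

*Proof of Theorem 3.2.* By the lemmas, it suffices to treat named equations on one submodular function $h$ on a frame $E$. Add two points $o,o'$ and a set $Z$ of $k-2$ further points, and call the resulting frame $E^*$.

Given a $k$-monotone capacity $v$, put $\eta(X)=\Delta_Zv(X)$ for $X\subseteq E\cup\{o,o'\}$. For $X\subseteq E$, put
$$\eta_o(X)=\eta(X\cup\{o\}),\qquad\eta_{o'}(X)=\eta(X\cup\{o'\}).$$
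Both functions are supermodular, since their second differences are differences of $v$ of order $k$. We represent $h$ by $\eta_o-\eta_{o'}$. Let $\Psi$ consist of the named equations for $h$ and the modularity equations for $\eta_o$. If $v$ satisfies $\Psi$, then $h$ is submodular. This proves part 1.

For part 2, let $h$ be a submodular solution. For $X\subseteq E$ and $W\subseteq\{o,o'\}$, define
$$\eta(X\cup W)=M|W|\,(|X|+|W|)-[W=\{o'\}]\,h(X),$$
where brackets denote an indicator. Then $\eta(\emptyset)=0$, $\eta_o$ is modular, and $\eta_o-\eta_{o'}=h$.

All differences of $\eta$ of orders $0$, $1$ and $2$ are nonnegative. A second difference in two points of $E$ is either zero or the negative of one of $h$. Every other difference of these orders is either zero or at least $M$ minus a constant depending only on $h$.

For $X\subseteq E\cup\{o,o'\}$ and $Y\subseteq Z$, put
$$v_0(X\cup Y)=[Y=Z]\,\eta(X)+M'\cdot\#\{C\subseteq X\cup Y:\ C\ne\emptyset,\ Z\not\subseteq C\}.$$
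Consider $\Delta_Bv_0(A)$ with $|B|\le k$. If $Z\subseteq B$, then by (1) the second summand contributes nothing, and the difference equals $\Delta_{B\setminus Z}\eta(A)\ge0$. In particular, $\Delta_Zv_0=\eta$. If $Z\not\subseteq B$ and $B\ne\emptyset$, the second summand contributes at least $M'$, so the difference is positive.

Thus $v(A)=v_0(A\cap E^*)/v_0(E^*)$ is a $k$-monotone capacity on $At$. It represents a positive multiple of $h$, and it satisfies $\Psi$. ∎

## 4. Simulating large linear systems

We now use subsets of a frame as indices of variables. Fix an integer $d\ge1$ and a polynomial-time predicate $R$. For a string $x$ and an integer $n\ge\max(|x|,2)$, put $N=2^n$. The system $\mathcal L(x,n)$ has real variables $y_u\ge0$ for $0\le u<2^N$, with $y_0=0$. Its constraints are
$$y_{u_1}+\dots+y_{u_d}\le y_{u_{d+1}}+\dots+y_{u_{2d}}\quad\text{whenever }R(x,u_1,\dots,u_{2d}),$$
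where each $u_j$ is presented to $R$ with exactly $N$ bits. Indices may be repeated or zero. So, for a suitable $d$, this form covers all homogeneous inequalities and equations whose integer coefficients have bounded total absolute value.

**Theorem 4.1.** *Fix $k\ge2$, $d$ and $R$. From $x$ and $n$ we can compute, in time polynomial in $n$, a conjunction $\Psi$ of homogeneous linear equations and terms $t_1,t_2,t_3$ such that:*
1. *in every $k$-structure satisfying $\Psi$, we have $(t_1,t_2,t_3)=(y_1,y_2,y_3)$ for some solution $y$ of $\mathcal L(x,n)$;*
2. *for every solution $y$, some $k$-structure satisfies $\Psi$ and has $(t_1,t_2,t_3)=c\,(y_1,y_2,y_3)$ with $c>0$.*

*In each equation and each $t_i$, the absolute values of the coefficients have a sum bounded independently of $x$ and $n$.*

The proof uses an observation that turns a few zeros of a function into many.

**Lemma 4.2.** *Let $g\ge0$ be additive over $\mathcal P$ and vanish at $A_1,\dots,A_r$. If $K$ agrees on each block with one of the $A_i$, then $g(K)=0$.*

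*Proof.* A set minimizes $g$ iff it minimizes the summand belonging to each block. Each $A_i$ does so, and therefore so does $K$. ∎

*Proof of Theorem 4.1.* Take a one-tape machine for $R$, with its arguments laid out in blocks of $N$ cells. Its usual tableau circuit is a $2^{O(n)}\times2^{O(n)}$ array of copies of one fixed circuit of NAND gates. Each copy is wired to its three neighbors in the preceding row. The first row and the margins are wired to two constant nodes and to input nodes $(j,i)$, where $(j,i)$ carries bit $i$ of $u_j$. The string $x$ is built into the wiring.

Nodes have names of $O(n)$ bits. Finding the predecessors of a gate requires only incrementing, decrementing, comparison with constants and lookup in $x$. Hence the set of gates, and each bit of the name of each predecessor, are given by propositional formulas computable in time polynomial in $n$.

Let the frame $F$ consist of the nodes, two *pins* for each gate, and one more pin fed by the output gate. We regard $K\subseteq F$ as an assignment of bits to these points. Let $F_j$ be the set of input nodes $(j,i)$, and let $u_j(K)$ be the number that $K$ spells on $F_j$.

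For $\alpha,\beta\in\{0,1\}$, let $A_{\alpha\beta}$ be the following named set. It assigns $\alpha$ to all first pins and input nodes, $\beta$ to all second pins, and $\neg(\alpha\wedge\beta)$ to all gates. It gives the constant nodes their values, and it assigns $1$ to the output pin.

Our function system has the unknowns below, all required to be nonnegative. Points not mentioned in a row form singleton blocks.

| Unknown | Additive over the blocks | Vanishes at |
|---|---|---|
| $g_j$ $(1\le j\le2d)$ | $F_j$ | $\emptyset$, $F\setminus F_j$ |
| $\delta_j$ $(2\le j\le2d)$ | the pairs $\{(1,i),(j,i)\}$ | $\emptyset$, $F$ |
| $\omega$ | each node with the pins it feeds | $\emptyset$, $F$ |
| $\gamma$ | each gate with its own two pins | the four $A_{\alpha\beta}$ |

Each partition consists of the fibers of a map whose output bits are given by short formulas. These formulas name the partition. The remaining constraints are
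$$g_1\le g_j+\delta_j,\qquad g_j\le g_1+\delta_j\qquad(2\le j\le2d),\tag{2}$$
$$g_1+\dots+g_d\le g_{d+1}+\dots+g_{2d}+\omega+\gamma.\tag{3}$$

Consider a solution. By Lemma 4.2, $g_j$ vanishes on all subsets of $F\setminus F_j$. Since it splits at $F_j$, its value at $K$ depends only on $u_j(K)$. Again by the lemma, $\delta_j(K)=0$ whenever $u_1(K)=u_j(K)$. So (2) shows that a single vector $y\ge0$, with $y_0=0$, satisfies $g_j(K)=y_{u_j(K)}$ for all $j$ and $K$.

If $R(x,u_1,\dots,u_{2d})$ holds, let $K$ record the accepting computation of the circuit. Lemma 4.2 gives $\omega(K)=\gamma(K)=0$. Then (3) at $K$ is the corresponding inequality of $\mathcal L(x,n)$. Thus $y$ solves $\mathcal L(x,n)$.

Conversely, given a solution $y$, put $g_j(K)=y_{u_j(K)}$. Define each of $\delta_j,\omega,\gamma$ to be $M$ times the number of its blocks on which $K$ agrees with none of the sets in its row of the table. If $\delta_j(K)=0$, then $u_1(K)=u_j(K)$. If $\omega(K)=\gamma(K)=0$, then $K$ is an accepting computation. In these cases (2) and (3), respectively, hold at $K$. In all other cases they hold provided $M\ge d\max_uy_u$.

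Apply Theorem 3.2, and let $t_i$ express $g_1(K_i)$, where $K_i\subseteq F_1$ spells the number $i$. Every equation introduced above or in Sect. 3 has a bounded number of summands with coefficients $\pm1$. Each of the substitutions multiplies this number by a constant depending only on $k$. This gives the last assertion. ∎

## 5. Reasoning about $k$-monotone capacities

**Theorem 5.1.** *For each fixed $k\ge2$, satisfiability of weight formulas in $k$-structures is 2EXPTIME-complete. So is provability in $\mathrm{AX}_k$.*

*Proof.* Let $f$ have length $\ell$. The $k$-monotone capacities on its atoms form a polytope $Q$, with $2^{2^{O(\ell)}}$ variables and inequalities and with coefficients $0,\pm1$. For each truth assignment to the inequalities of $f$ that makes $f$ true, use linear programming to test whether some point of $Q$ realizes it. This takes doubly exponential time.

For hardness, take a deterministic one-tape machine running in doubly exponential time. Choose $n$ polynomial in $|x|$ so that $T=2^{N/4}$ exceeds its time and space on $x$. Use a circular tape of $T$ cells, and let the machine idle after halting.

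A *fact* $(\tau,i,s)$, with $\tau,i<T$, says that cell $i$ holds $s$ at time $\tau$. Here $s$ includes the state if the head is on that cell. Code facts by $N$-bit numbers greater than $3$, and impose:

- $y_{(0,i,s)}\le0$, if cell $i$ initially holds $s$;
- $y_{(\tau+1,i,s)}\le y_{(\tau,i-1,s_1)}+y_{(\tau,i,s_2)}+y_{(\tau,i+1,s_3)}$, if the transition rule takes $(s_1,s_2,s_3)$ to $s$;
- $y_1\le y_{(\tau,i,s)}$, if $s$ includes the accepting state.

These inequalities are recognizable in time polynomial in $N$. By induction on $\tau$, every solution vanishes at all true facts. So $y_1=0$ if the machine accepts. If it does not accept, we obtain a solution with $y_1=1$ by assigning $0$ to $y_0$ and the true facts, and $1$ to everything else.

By Theorem 4.1, $\Psi\wedge t_1>0$ is satisfiable iff the machine rejects $x$. Since 2EXPTIME is closed under complement, this proves hardness. The statement about provability follows from Theorem 2.2. ∎

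Products of weights are needed to discuss conditioning and independence. In our setting, one quadratic inequality can force doubly exponentially many variables to be Boolean.

**Theorem 5.2.** *For each fixed $k\ge2$, satisfiability in $k$-structures is 2NEXPTIME-complete both for polynomial and for quantified weight formulas. Hardness holds already for conjunctions of linear constraints and one quadratic inequality.*

*Proof.* Let $f$ have length $\ell$ and mention $m$ propositional formulas. Its truth at a point of $Q$ depends only on the vector of these $m$ weights. By Carathéodory's theorem, that vector is a convex combination of the vectors belonging to $m+1$ vertices of $Q$. Vertices have rational coordinates of doubly exponential bit length.

Guess $m+1$ points of this length, check that they lie in $Q$, and ask whether some convex combination of them satisfies $f$. The last question is a sentence of real closed fields with $O(\ell)$ variables and $O(\ell)$ polynomials of degree at most $\ell$. A sentence with $r$ variables and $s$ polynomials, of degree at most $e$ and with $L$-bit coefficients, can be decided in time $(2se)^{2^{O(r)}}L^{O(1)}$ (Collins 1975). This gives the upper bound.

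For hardness, apply the Cook–Levin construction to a nondeterministic machine running in doubly exponential time. For a suitable $n$ polynomial in $|x|$, it gives clauses of bounded width on $D\le2^{N-3}$ Boolean variables. The clauses are recognizable in time polynomial in $N$, and they are satisfiable iff $x$ is accepted.

Use nonnegative variables $\lambda,b_i,p_i,\xi_i,s_i$, indexed so that $(y_1,y_2,y_3)=(\lambda,\xi_0,s_0)$. Impose $\xi_D=s_D=0$ and, for $0\le i<D$,
$$b_i\le\lambda,\qquad b_i+\xi_{i+1}\le\lambda+p_i,$$
$$4\xi_i=3b_i+\xi_{i+1},\qquad16s_i=9b_i+6p_i+s_{i+1}.$$
For each clause, require the sum of its literals to be at least $\lambda$, reading the two literals of variable $i$ as $b_i$ and $\lambda-b_i$. Apply Theorem 4.1, and consider
$$\Psi\ \wedge\ t_1>0\ \wedge\ t_1t_3\le t_2^2.$$
By homogeneity, this is satisfiable iff the linear system has a solution with $\lambda=1$ and $s_0\le\xi_0^2$.

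Given such a solution, put $e_i=s_i-\xi_i^2$. Since $p_i\ge b_ip_i\ge b_i(b_i+\xi_{i+1}-1)$, we have
$$16e_i=9b_i(1-b_i)+6(p_i-b_i\xi_{i+1})+e_{i+1}\ \ge\ 3b_i(1-b_i)+e_{i+1}.$$
As $e_D=0$, it follows that
$$0\ge e_0\ge3\sum_{i<D}16^{-i-1}b_i(1-b_i).$$
So every $b_i$ is $0$ or $1$, and these values satisfy the clauses.

Conversely, a satisfying assignment determines numbers $\xi_i\in[0,1]$ by the recurrence. Taking $\lambda=1$, $p_i=b_i\xi_{i+1}$ and $s_i=\xi_i^2$ gives the required solution. ∎

## 6. The length of proofs

The proof of Theorem 2.2 uses at most doubly exponentially many instances of W6. We now show that this many can be necessary, even when one more disjunct would remove the difficulty.

**Theorem 6.1.** *Fix $k\ge2$. There are weight formulas $f_n$, of length polynomial in $n$ and provable in $\mathrm{AX}_k$, such that:*
1. *every proof of $f_n$ in $\mathrm{AX}_k$ uses $\Omega(2^{2^n})$ instances of W6;*
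2. *$f_n$ has a proof in $\mathrm{AX}_{k+1}$ using a number of instances of W6 that is bounded independently of $n$.*

*Proof.* Put $D=2^{2^n}$. List the variables in the order $y_1,y_3,y_4,\dots,y_{D-1},y_2$, and require each to be at most twice the next. Then $y_1\le2^{D-2}y_2$, and equality is possible with $y_1>0$. Apply Theorem 4.1, and let $f_n$ be
$$(\Psi\wedge t_1>0)\Rightarrow t_2>0.$$
This formula is valid in $k$-structures, and hence provable in $\mathrm{AX}_k$.

*Part 1.* Suppose that a proof uses $r$ instances of W6. Introduce a real variable for each equivalence class of propositional formulas whose weight occurs in the proof. Let $P$ be the polytope defined by W2, W5, these $r$ instances, $\Psi$, the inequality $t_2\ge0$, and the requirement that all variables lie in $[0,1]$. Every axiom in the proof is true throughout $P$, so $f_n$ is too. Also, $P$ contains the weights of every $k$-structure satisfying $\Psi$.

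Apart from unit rows, the constraint matrix has $r+\mathrm{poly}(n)$ integer rows, each of norm at most a constant $C\ge2$. By Cramer's rule and Hadamard's inequality, the coordinates of each vertex have a common denominator at most $C^{r+\mathrm{poly}(n)}$.

At a vertex with $t_1>0$, we therefore have $t_2\ge C^{-r-\mathrm{poly}(n)}$, while $t_1$ is bounded by a constant. At all other vertices, $t_1\le0\le t_2$. Hence $t_1\le C^{r+\mathrm{poly}(n)}t_2$ at every vertex, and so throughout $P$. But Theorem 4.1 supplies a point of $P$ with $t_1=2^{D-2}t_2>0$. Thus $r=\Omega(D)$.

*Part 2.* We derive $t_1=0$ from $\Psi$, in the notation of Sect. 3. For disjoint $X,Y,T\subseteq E$, write $I_g(X,Y\mid T)=\Delta_{X,Y}\,g(T)$. We have the identity
$$I_g(X,Y\cup Y'\mid T)=I_g(X,Y\mid T)+I_g(X,Y'\mid T\cup Y).\tag{4}$$
For $g=\eta_o$ or $g=\eta_{o'}$, the inequality $I_g(X,Y\mid T)\ge0$ is one instance of W6 with $k$ disjuncts. The inequality
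$$I_g(X,Y\mid\emptyset)\le I_g(X,Y\mid T)\tag{5}$$
is one instance with $k+1$ disjuncts.

Let $p$ be either of the two submodular unknowns whose difference represents $g_1$. It is a corner $\sigma_U$ of some square. Put $T=\{\sigma\}\cup U$.

The point $p$ has its own primitive proposition, so one of the modularity equations says that $I_{\eta_o}(\{p\},E\setminus\{p\}\mid\emptyset)=0$. By (4) and nonnegativity, $I_{\eta_o}(\{p\},F\mid T)=0$. Equation (ii) of Lemma 3.5 says that $I_h(\{p\},F\mid T)=0$. Since $h=\eta_o-\eta_{o'}$, the same holds for $\eta_{o'}$.

For both choices of $g$, (4) and (5) now give
$$0\le I_g(\{p\},K_1\mid\emptyset)\le I_g(\{p\},F\mid\emptyset)\le I_g(\{p\},F\mid T)=0.$$
Consequently $h_{\{p\}}(K_1)-h_{\{p\}}(\emptyset)=h(K_1)-h(\emptyset)$. The right side is the same for both choices of $p$. Subtracting, we obtain $t_1=g_1(K_1)=g_1(\emptyset)=0$. We used a bounded number of instances of W6, and all other steps need only W4 and propositional and linear reasoning. ∎

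## 7. Related work

The languages and the system AX come from Fagin and Halpern (1991) and Fagin et al. (1990). Halpern and Pucella (2002) treat upper envelopes, and so by duality lower envelopes. To our knowledge, the complexity of the intermediate logics has not been determined before. Proposition 2.3 is a direct consequence of Choquet's inequalities, and we claim no novelty for it.

The closest complexity results concern events given as explicit sets. Seshadhri and Vondrák (2014) and Bhaskar and Kumar (2018) study whether a partial set function has a submodular extension. Hannula (2024) studies the validity of linear inequalities over several classes of set functions. He proves coNP-completeness for normal polymatroids, which are the multiples of plausibility functions. Grabisch and Tiwary (2026) obtain hardness results for monotonicity cones in which the Möbius transform is restricted to small sets.

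With explicit sets, linear reasoning about $k$-monotone capacities is in EXPTIME, so it is provably easier than the problem of Theorem 5.1. Nor does that theorem follow from the general principle that succinct encodings raise complexity (Papadimitriou and Yannakakis 1986). The principle compresses the whole instance, whereas a weight formula must write out every constraint. Indeed, for belief functions the problem is NP-complete with sets and with formulas alike.

Several of our devices have earlier sources. Seshadhri and Vondrák use two extra coordinates to select one of four slices, with linear terms keeping neighboring slices in order. This is the form of our squares. They also add a coordinate to turn monotonicity into submodularity, an idea that underlies our use of $Z$. Palit and Yoshida (2026) combine such squares with blockwise additive functions and concave padding to prove a lower bound for testing submodularity. These works construct particular functions. We need, in addition, a short list of equations that forces every model to have the intended form.

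Lemma 4.2 is a relative of the fact that the minimizers of a submodular function form a lattice (Edmonds 1970). The encoding of computations by linear inequalities goes back to Dobkin et al. (1979). Pardalos and Vavasis (1991) and Matsui (1996) showed that a single nonconvex quadratic term makes linear programming NP-hard. Theorem 5.2 uses a version of their idea with bounded coefficients, based on the product inequalities of McCormick (1976).

## 8. Conclusions

The low complexity of reasoning about inner measures depends on having inclusion–exclusion at every order. Stopping at any fixed order $k\ge2$ gives a logic that agrees with the full one on every statement about $k$ events, yet requires doubly exponential time.

Two questions remain. Our reductions use exact equations, and we do not know the complexity when each constraint may be violated by a fixed small amount. We have also treated only the systems $\mathrm{AX}_k$. By Proposition 2.3, any finite set of weight formulas valid for belief functions is provable, with all its substitution instances, in some $\mathrm{AX}_k$. We do not know whether every extension of $\mathrm{AX}_2$ by such a set is equally hard.
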